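# LOWER BOUNDS FOR BIPARTITE NETWORK FLOW IN SMALL WORKSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bipartite network with $n$ vertices and $m$ edges whose sides $V_1$ and $V_2$ have sizes $n_1\le n_2$. Ahuja, Orlin, Stein, and Tarjan find a maximum flow in $O(n_1m+n_1^3)$ time by charging most of the work to $V_1$. We ask how far the term $n_1m$ can be reduced if the memory is charged to $V_1$ as well, so that the input is read-only and the workspace is $S$ words, with $S$ depending only on $n_1$. We prove that every deterministic algorithm must read $\Omega(n_1m/\log S)$ capacities to compute the maximum flow value, provided that $2\le n_1\le S\le 2^{n_1/160}$ and $n_2\ge 2^{S^C}$, where $C$ is an absolute constant. The bound is unconditional, allows random access and arbitrary operations, and holds for integer capacities at most $n$. For workspace polynomial in $n_1$ and sufficiently large $n_2$, it is tight within a factor of $O(\log^2 n_1)$. For randomized algorithms that read the input sequentially and are not charged for computation, we show that $\Theta(n_1/\log S)$ passes are necessary and sufficient when $n_1^C\le S\le 2^{n_1/160}$.

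**Key words.** maximum flow, unbalanced bipartite networks, time-space tradeoffs, branching programs, streaming algorithms

**AMS subject classifications.** 90B10, 68Q17, 68Q25

## 1. Introduction

Let $G=(V,E)$ be a bipartite network with sides $V_1$ and $V_2$, and write $n_1=|V_1|$, $n_2=|V_2|$, $n=|V|$, and $m=|E|$. We are interested in the *unbalanced* case, in which $n_1$ is much smaller than $n_2$. Gusfield, Martel, and Fernández-Baca [18] observed that several maximum flow algorithms become faster on such networks. Ahuja, Orlin, Stein, and Tarjan [1] then introduced the two-edge push rule, which keeps all excess on $V_1$, and obtained bounds such as $O(n_1m+n_1^3)$. Each of their sequential maximum flow bounds contains the term $n_1m$, the cost of reading the network $n_1$ times.

This term is not a barrier in general. For polynomially bounded capacities, a maximum flow can be found in almost-linear time [11], and a recent preprint gives near-linear expected time [23]. These algorithms, like those of [1], use memory at least proportional to the size of the whole network. On an unbalanced network it is natural to ask that the memory, too, depend only on the small side. This can be achieved at the price of a factor of $\log n_1$ in the term $n_1m$. Our main result is that, under this restriction, no deterministic algorithm improves on $n_1m$ by more than the logarithm of its workspace, once $n_2$ is large enough. Table 1.1 lists the results with their assumptions.

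| Access | Algorithms | Workspace in words | Bound | Conditions |
|---|---|---|---|---|
| random | deterministic | $n_1\le S\le 2^{n_1/160}$ | $\Omega(n_1m/\log S)$ time (Theorem 4.5) | $n_2\ge 2^{S^C}$, $U=n$ |
| sequential | deterministic | $O(n_1)$, plus $g(n_1)$ bits | $O(n_1m\log n_1)+g(n_1)$ time (Theorem 5.1) | none |
| sequential | randomized | $n_1\le S\le 2^{n_1/160}$ | $\Omega(n_1/\log S)$ passes (Theorem 6.2) | $n_2=S^{O(1)}$, $U=2^{O(n_1)}$ |
| sequential | randomized | $S\ge n_1^C$ | $O(1+n_1/\log S)$ passes (Theorem 6.4) | computation is not charged |

TABLE 1.1. *Bounds for computing the maximum flow value. Capacities are integers at most $U$, $C$ is an absolute constant, and $g$ is a function of $n_1$ alone.*

We know of no earlier superlinear time bound for the maximum flow value that allows random access and arbitrary operations. For sequential access, Assadi, Chen, and Khanna [3] showed that $p$ passes over a general network require $\Omega(n^2/p^5)$ bits, and the denominator was later improved to $p^3$ [4]. Subdividing the edges transfers these bounds to bipartite networks, but they say nothing once the workspace exceeds $n_1^2$ bits. Krauthgamer and Rika [20] used bipartite networks to show that representing all terminal cuts requires exponential size. Chakrabarty, Graur, Jiang, and Sidford [10] proved that minimizing a submodular function on $k$ elements with polynomially many value queries takes $\Omega(k/\log k)$ rounds. Their bound concerns an oracle rather than an explicit network. The streaming flow algorithm of van den Brand, Song, and Weng [9] uses space that grows with $n$.

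Superlinear bounds for other decision problems under random access were proved by Beame, Jayram, and Saks [6], Ajtai [2], and Beame, Saks, Sun, and Vee [7], building on [8]. From this work we take the devices of cutting a computation into segments, grouping input positions by the segments that read them, and splicing computations together. Those proofs look for one large product set of inputs on which the answer is constant. Our hard instances, however, have short certificates for either answer that can be checked in a single pass. We therefore need an adversary that follows the computation forward in time and alters the input many times. This adversary is the main new ingredient.

Section 3 encodes a search problem on a tree as a flow problem, and Section 4 proves the lower bound for it. Section 5 gives the nearly matching algorithm. Section 6 treats sequential access.

## 2. Preliminaries

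**2.1. Network Definitions.** Each directed edge $(v,w)$ has an integer capacity $u(v,w)$ between $0$ and a known bound $U\ge1$. As in [1], the source $s$ lies in $V_2$ and the sink $t$ lies in $V_1$. We assume that $n_1\ge2$. The *complete* network has both directed edges between every vertex of $V_1$ and every vertex of $V_2$, so $m=2n_1n_2$. We extend $u$ to sets of vertices by summation. A *link* of capacity $c$ from $v\in V_1$ to $v'\in V_1$ is a path of two edges of capacity $c$ through a vertex of $V_2$ used for nothing else. Logarithms are to base two, and $[M]=\{1,\dots,M\}$.

**2.2. Cuts.** By a *cut* we mean a set $X\subseteq V_1-\{t\}$, regarded as the part of $V_1$ on the source side. Define

$$F_s(X)=u(s,V_1-X),\qquad F_w(X)=\min\{u(X,w),\,u(w,V_1-X)\}\quad(w\in V_2-\{s\}),$$

and let $F=\sum_{w\in V_2}F_w$. Once $X$ is fixed, each $w\ne s$ can be placed on its cheaper side independently. Hence the maximum flow value is $\min_XF(X)$. Each $F_w$ is submodular, being a linear function plus a concave function of a nonnegative linear function.

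Given an ordering of $V_1-\{t\}$, let $y_w$ be the affine function that agrees with $F_w$ on all prefixes of the ordering, including the empty one. Submodularity gives $y_w(X)\le F_w(X)$ for every cut $X$ [13]. We call $y=\sum_wy_w$ the *greedy bound* of the ordering.

**2.3. Workspace, Probes, and Passes.** A *word* has $\lceil\log(nU)\rceil$ bits. The input is read-only. The workspace includes everything else that the algorithm remembers.

For random access we use branching programs. A deterministic algorithm has one *state* for each content of its workspace. A nonterminal state names an edge to be *probed*, and the capacity of that edge determines the next state in an arbitrary way. A terminal state carries the output. The program may depend on the graph, so all adjacency information is free. A lower bound on probes is thus a lower bound on time for a random access machine with any instruction set.

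For sequential access, a *pass* presents the vertices of $V_2$ in a fixed order, each with its incident edges and their capacities.

## 3. A Network That Descends a Tree

**3.1. The Tree Descent Problem.** The problem has positive integer parameters $d,\nu,H,n',q$. A *type* is a binary string of length less than $d$, that is, an internal node of the complete binary tree of depth $d$. There are $\nu$ *tokens* of each type. There are $\mu=n'q$ *slots*, arranged in $n'$ rows and $q$ columns. An *instance* puts the tokens in distinct slots and gives each an integer weight of absolute value at most $H$. It is *proper* if no row holds two tokens. A probe of a slot reveals the type and weight of its token, or that it is empty.

Let $W(\rho)$ be the total weight of the tokens of type $\rho$. The *path* of the instance starts at the empty string. From $\rho$ it moves to $\rho1$ if $W(\rho)>0$ and to $\rho0$ otherwise, until it reaches a string of length $d$. The task is to output the last bit of this string. Similar problems on trees are familiar from streaming lower bounds [17].

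**3.2. The Network.** We use geometrically decreasing capacities to make a minimum cut carry out a computation, and we read the result from the parity of the flow value. This idea goes back to Goldschlager, Shaw, and Staples [15]. Our additional requirement is that every slot be able to hold a token of every type.

Let $K=64\nu2^dH$, and for $1\le i\le d$ let

$$\epsilon_i=K^{d+1-i},\qquad \ell_i=4H\epsilon_i,\qquad \delta_i=\sum_{j>i}\ell_j\le 2\ell_i/K .$$

For a binary string $\rho$, let $\ell(\rho)=\sum_j\rho_j\ell_j$, and let $\bar\rho$ be its bitwise complement.

The side $V_1$ consists of $a_1,\dots,a_d$, $a'_1,\dots,a'_d$, $p_1,\dots,p_q$, and $t$. The side $V_2$ contains $s$, a vertex $w_0$, two vertices $w_h,w'_h$ for each row $h$, and the middle vertices of the links below. Capacities not listed are zero.

1. For each column $j$, $u(p_j,w_0)=K^{d+1}$. Also $u(w_0,t)=K^{d+1}$.
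2. For each row $h$ and each $i$, $u(a_i,w_h)=u(a'_i,w'_h)=\ell_i$.
3. If slot $(h,j)$ holds a token of type $\rho$ and weight $\omega$, and $i=|\rho|+1$, then
$$u(w_h,p_j)=\ell(\rho)+\ell_i/2-\omega\epsilon_i,\qquad u(w'_h,p_j)=\ell(\bar\rho)+\ell_i/2+\omega\epsilon_i .$$
4. For $j<i$ there are links from $a'_j$ to $a_i$ and from $a_j$ to $a'_i$, each of capacity $\nu2^{d-j}\ell_i$.
5. The source edges have capacities
$$u(s,a_i)=\nu(2^{d-i}-\tfrac12)\ell_i-\epsilon_i/2,\qquad u(s,a'_i)=\nu(2^{d-i}-\tfrac12)\ell_i+\epsilon_i/2,$$
except that $u(s,a_d)$ is increased by one.

All capacities are integers between $0$ and $K^{d+1}$. Each depends on at most one slot, and only $u(s,a_d)$ is odd.

LEMMA 3.1. *For a proper instance, the maximum flow value is even if and only if the last bit of the path is $1$.*

*Proof.* Let $X$ minimize $F$. Since $F(\emptyset)\le2\nu2^d\ell_1+1<K^{d+1}$, no $p_j$ is in $X$. We show by induction on $i$ that $a_i\in X$ exactly when the $i$th bit of the path is $1$, and $a'_i\in X$ exactly when it is $0$.

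Let $\pi$ consist of the first $i-1$ bits of the path. We estimate $F(X\cup\{a_i\})-F(X-\{a_i\})$. An empty row contributes nothing. Suppose that row $h$ holds a token of type $\rho$ and weight $\omega$, and let $\theta$ be the capacity leaving $w_h$. Then

$$\ell(\rho)+\tfrac14\ell_{|\rho|+1}\le\theta\le\ell(\rho)+\tfrac34\ell_{|\rho|+1}.$$

By induction, the capacity from $X-\{a_i\}$ to $w_h$ is $\ell(\pi)+\delta$ for some $0\le\delta\le\delta_i$. So $w_h$ contributes $\theta-\ell(\pi)-\delta$, truncated to the interval $[0,\ell_i]$. Write $\pi_{<j}$ for the first $j-1$ bits of $\pi$. There are three cases.

*Case 1:* $\rho=\pi$. The contribution is within $\delta_i$ of $\ell_i/2-\omega\epsilon_i$.

*Case 2:* $\rho$ begins with $\pi1$, or, for some $j<i$ with $\pi_j=0$, it equals $\pi_{<j}$ or begins with $\pi_{<j}1$. Since $\ell_j/4\ge\delta_j$, we have $\theta\ge\ell(\pi)+\ell_i$. The contribution is within $\delta_i$ of $\ell_i$. The number of such types is $2^{d-i}-1+\sum_{j<i}(1-\pi_j)2^{d-j}$.

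*Case 3:* $\rho$ begins with $\pi0$, or, for some $j<i$ with $\pi_j=1$, it equals $\pi_{<j}$ or begins with $\pi_{<j}0$. Then $\theta\le\ell(\pi)+\delta_i$, and the contribution is within $\delta_i$ of zero.

By induction, the links entering $a_i$ contribute $-\nu\ell_i\sum_{j<i}(1-\pi_j)2^{d-j}$. The links leaving $a_i$ contribute between $0$ and $\nu2^d\delta_i$. The source edge contributes $-u(s,a_i)$. The sum of all contributions is therefore

$$\epsilon_i\left(\tfrac12-W(\pi)\right)$$

up to an error of at most $2\nu2^d\delta_i+1\le\epsilon_i/4+1<\epsilon_i/2$. As $W(\pi)$ is an integer, the sum is negative if $W(\pi)>0$ and positive otherwise. This proves the claim for $a_i$.

The same calculation with all strings complemented gives $\epsilon_i(W(\pi)-\frac12)$ for $a'_i$, with the same error bound. This completes the induction. Finally, $F(X)$ is odd exactly when $a_d\notin X$. □

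## 4. The Lower Bound for Random Access

We divide a computation into epochs, each too short to probe more than an eighth of the slots. The adversary maintains a family of instances that the algorithm has not yet told apart, whose paths lead to all the nodes $b=O(\log S)$ levels below some node. In each epoch it gives up only $b$ levels of the tree. To do so, it finds a few tokens deeper in the tree whose weights can be changed without affecting the state at the end of the epoch.

**4.1. Parameters.** Assume that $2\le n_1\le S\le2^{n_1/160}$ and $n_2\ge2^{S^C}$. Let $N=2^b$ be the least power of two that is at least $40S^3$. Then $b\le10\log S\le n_1/16$. Set

$$r=\lfloor n_1/(4b)\rfloor-1,\qquad d=(r+1)b,\qquad \kappa=2^{d+1},\qquad R=\kappa r,\qquad \beta=\frac1{4\cdot2^N(rR+1)^r},$$

$$\nu=\lfloor n^{1/(Nn_1)}\rfloor,\qquad M=\nu^{3N},\qquad H=\nu M.$$

Note that $r\ge n_1/(8b)$ and $d\le n_1/4$. The quantities $N,\kappa,R,1/\beta$ are all $2^{O(S^3)}$, whereas $\nu\ge n^{1/(80S^4)}-1$. By choosing the absolute constant $C$ large enough, we may therefore assume that

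$$\nu/\log n\ \text{ exceeds any fixed polynomial in }N,\ \kappa,\ R,\ 1/\beta. \tag{4.1}$$

In particular, $\nu^N\ge n^{1/(2n_1)}$ and $K\le\nu^{3N+3}$. It follows that $K^{d+1}\le\nu^{Nn_1}\le n$.

Let $q=n_1-2d-1\ge n_1/3$. Let $n'$ be the largest multiple of $8R$ not exceeding $n_2/3$, so that $n'\ge n_2/4$. The network of Section 3 then fits in the complete network with $U=n$, and $\mu\ge m/24$.

Suppose that a deterministic algorithm with $S$ words computes the maximum flow value with at most $r\mu/8$ probes. By Lemma 3.1, it yields a program with at most $n^{3S}$ states that solves tree descent on all proper instances in $r\mu/8$ steps, probing at most one slot per step. We let the program remain in a terminal state once it reaches one. We divide the steps into $r$ *epochs*, each consisting of $R$ *segments* of $\mu/(8R)$ steps. We shall derive a contradiction.

**4.2. The Background Instance.** Form an instance $x^*$ by placing the tokens in distinct slots uniformly at random and giving them independent uniform weights in $[M]$. Every instance considered below has the same placement as $x^*$, so we may speak of probing a token.

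A *patch* is a set of at most $\kappa$ tokens with a new weight in $[-H,H]$ for each. There are at most $n^\kappa$ patches, even if a subset of the patched tokens is marked. A *run* is specified by a state and a patch. It consists of $\mu/(8R)$ steps of the program, started in that state, on $x^*$ with that patch applied.

The first lemma says that a small number of runs cannot find almost all the tokens of one type without probing almost all the slots.

LEMMA 4.1. *With probability at least $3/4$, the following holds for every list of at most $2RN$ runs. If at least $\beta\mu$ slots are probed by none of the runs, then these slots hold more than $2\kappa$ tokens of every type.*

*Proof.* Fix the weights, the list, and a type. Execute the runs one after another, and then probe the remaining slots in a fixed order. Each probe is determined by the contents seen so far. Hence the contents of the slots, listed in order of first probe, form a uniformly random arrangement.

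If the conclusion fails, then at least $\nu-2\kappa$ tokens of the given type avoid the last $\lceil\beta\mu\rceil$ positions of this arrangement. This has probability at most

$$\binom{\nu}{2\kappa}(1-\beta)^{\nu-2\kappa}\le n^{2\kappa}e^{-\beta\nu/2}.$$

There are fewer than $2^d$ types. Allowing repetitions, we need consider at most $n^{(3S+\kappa)2RN}$ lists. The lemma follows from (4.1) and a union bound. □

The next two lemmas provide weights that can be changed. A *block* with root $\rho$, where $|\rho|\le d-b$, is a set of $N-1$ tokens containing one token of each type $\rho\rho'$ with $|\rho'|<b$. A *team* is a list of $N/2$ disjoint blocks, which we also identify with their union.

Let $P$ be a team and let $A\subseteq[M]^P$. A point $\omega\in A$ is *free on a block $B$* if, for every sign vector $\xi\in\{-1,1\}^B$, some $v\in A$ satisfies

$$\xi_\tau(v_\tau-\omega_\tau)>0\quad\text{for all }\tau\in B.$$

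Nothing is required of $v$ outside $B$. A point of $A$ is *stuck* if it is free on no block of the team.

LEMMA 4.2. *For every $A$, the stuck points form at most a fraction $\nu^{-N^2}$ of $[M]^P$.*

*Proof.* Fix $B$ and $\xi$, and consider the points of $A$ for which no suitable $v$ exists. Two distinct restrictions of such points to $B$ cannot lie on one line of direction $\xi$, since one of the two points would serve as $v$ for the other. The grid $[M]^B$ is covered by at most $|B|M^{|B|-1}$ such lines.

Summing over $\xi$, the restriction of a stuck point to $B$ is confined to a subset of $[M]^B$ of density at most $N2^N/M\le\nu^{-2N}$. This holds for each of the $N/2$ blocks. □

A *trial* consists of the following data:

- a patch and a subset $P$ of the patched tokens;
- disjoint teams $P_1,\dots,P_\kappa$ containing no patched token;
- for each $j$, a list $Q_j$ of at most $r$ pairs of states.

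Let $x$ be the patched instance, and let $x[j,v]$ be $x$ with the weights on $P_j$ replaced by $v$. Let $A_j$ be the set of $v\in[M]^{P_j}$ with the following property. For each $(\sigma,\sigma')\in Q_j$, the program, started in $\sigma$ on $x[j,v]$ and executed for one segment, ends in $\sigma'$ and probes no token of $P$ or of any other team. The trial is *bad* if, for every $j$, the weights of $x^*$ on $P_j$ form a stuck point of $A_j$.

LEMMA 4.3. *With probability at least $3/4$, no trial is bad.*

*Proof.* Fix a trial, the placement, and all weights outside the teams. This determines every $A_j$. Indeed, the weights on $P_j$ are overwritten by $v$, and $v$ is rejected as soon as another team is probed. The weights on the teams are still independent and uniform. By Lemma 4.2, the trial is bad with probability at most $\nu^{-N^2\kappa}$.

There are at most $2^d\nu^{N-1}\le\nu^N$ blocks, and hence at most $\nu^{N^2\kappa/2}$ choices of teams. There are at most $n^{7Sr\kappa}$ choices of the lists, and at most $n^\kappa$ choices of the patch and $P$. Moreover,

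$$\nu^{N^2/2}\ge n^{N/(4n_1)}\ge n^{10S^2}.$$

Since $r\le S$, the probability that some trial is bad is at most $n^{(7Sr+1-10S^2)\kappa}<1/4$. □

The instance $x^*$ fails to be proper with probability at most $(\nu2^d)^2/n'<1/4$. We now fix a proper $x^*$ that satisfies the conclusions of Lemmas 4.1 and 4.3.

**4.3. Fans.** Let $0\le i\le r$. A *fan of order $i$* consists of a string $\pi$ of length $ib$, sets of tokens $P\subseteq D$, a set $J$ of at most $r$ of the first $iR$ segments, and an instance $x^z$ for each $z\in\{0,1\}^b$. These must satisfy three conditions.

1. The instances $x^z$ agree with $x^*$ outside $D$ and with each other outside $P$. The set $D$ has at most two tokens of each type, and at most one of each type of length at least $(i+1)b$.
2. The path of $x^z$ passes through $\pi z$. In $x^z$, $W(\rho)=0$ for every type $\rho$ of length at least $(i+1)b$.
3. Each of the first $iR$ segments ends in the same state on all the $x^z$. Among these segments, those outside $J$ probe no token of $P$ on any $x^z$.

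By condition 1, each $x^z$ is obtained from $x^*$ by a patch.

LEMMA 4.4. *There is a fan of order $i$ for every $0\le i\le r$.*

*Proof.* For $i=0$, let $\pi$ and $J$ be empty, and let $P=D$ contain one token of each type. In $x^z$, choose the weights of these tokens so that $W(\rho)=1$ if $\rho1$ is a prefix of $z$, and $W(\rho)=0$ otherwise. The required weights have absolute value at most $\nu M=H$.

Now suppose that we have a fan of order $i<r$. Call a segment *old* if it is among the first $iR$ and is not in $J$. By conditions 1 and 3, an old segment behaves identically on all the $x^z$. Let $J(e)$ be the set of old segments that probe slot $e$. Let $T_z$ be the set of slots probed on $x^z$ by the segments in $J$ or in epoch $i+1$. Then

$$|T_z|\le(r+R)\frac{\mu}{8R}\le\frac\mu4 .$$

*Step 1: choosing teams.* For $j=1,\dots,\kappa$ in turn, we choose a set $J_j$ of at most $r$ old segments, a set $Z_j\subseteq\{0,1\}^b$ of size $N/2$, and a team $P_j$. To make the $j$th choice, discard three kinds of slots:

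- slots $e$ with $|J(e)|>r$, of which there are at most $\mu/8$, since the old segments make at most $r\mu/8$ probes;
- slots lying in more than $N/2$ of the sets $T_z$, of which there are at most $\mu/2$;
- slots probed by a segment of $J_1\cup\dots\cup J_{j-1}$, of which there are at most $\kappa r\mu/(8R)=\mu/8$.

At least $\mu/4$ slots remain. Label each remaining slot $e$ with $J(e)$ and with a set of $N/2$ strings $z$ such that $e\notin T_z$. There are at most $(rR+1)^r2^N$ labels, so some label $(J_j,Z_j)$ is given to at least $\beta\mu$ slots. The set $J_j$ is disjoint from $J_1,\dots,J_{j-1}$.

Apply Lemma 4.1 to the old segments outside $J_j$, together with the runs that define $T_z$ for $z\in Z_j$. These are at most $rR+(r+R)N/2\le2RN$ runs, and none probes a slot with the chosen label. Hence they miss more than $2\kappa$ tokens of each type. At most $2\kappa$ tokens of a type belong to $D$ or to earlier teams. From the other missed tokens, form one block with root $\pi z$ for each $z\in Z_j$. These blocks make up $P_j$. Thus

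$$\text{no old segment outside }J_j\text{ probes }P_j,\ \text{ and no }T_z\text{ with }z\in Z_j\text{ meets }P_j. \tag{4.2}$$

*Step 2: finding a free block.* Let $x$ be any one member of the fan. Form a trial from the patch on $D$ that gives $x$, the set $P$, and the teams $P_1,\dots,P_\kappa$. Let $Q_j$ list the initial and final states of the segments in $J_j$.

Let $\omega^j$ be the vector of weights of $x^*$ on $P_j$. The segments in $J_j$ are old, so they do not probe $P$. By (4.2) and the disjointness of $J_1,\dots,J_\kappa$, they probe no other team. Hence $\omega^j\in A_j$ for every $j$. The trial is not bad, so there are $j$ and $z\in Z_j$ such that $\omega^j$ is free on the block with root $\pi z$. Fix this $j$ and $z$.

*Step 3: the new fan.* In $x^z$, the team $P_j$ has weights $\omega^j$, and every type occurring in $P_j$ has total weight zero. Replacing $\omega^j$ by $v$ therefore gives the type of a token $\tau\in P_j$ the total weight $v_\tau-\omega^j_\tau$. It changes no other total.

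By freeness, for each $z'\in\{0,1\}^b$ we can choose $v^{z'}\in A_j$ so that this replacement sends the path through $\pi zz'$. Call the resulting instance $\hat x^{z'}$. We claim that these instances form a fan of order $i+1$, with string $\pi z$, token sets $P_j\subseteq D\cup P_j$, and segment set $J_j$.

Conditions 1 and 2 hold because the tokens of $P_j$ have distinct types, all of length at least $(i+1)b$ and less than $(i+2)b$.

For condition 3, we compare the computations on $\hat x^{z'}$ and $x^z$ by induction over the first $(i+1)R$ segments. Suppose that a segment starts in the same state in both.

*Case 1: the segment is not in $J_j$.* It is then old, or in $J$, or in epoch $i+1$. By (4.2), it does not probe $P_j$ on $x^z$. It therefore behaves identically on $\hat x^{z'}$.

*Case 2: the segment is in $J_j$.* Its initial and final states on $x^z$ form a pair $(\sigma,\sigma')\in Q_j$. Since $v^{z'}\in A_j$, the program goes from $\sigma$ to $\sigma'$ on $x[j,v^{z'}]$ without probing $P$. That instance differs from $\hat x^{z'}$ only on $P$. So the segment ends in $\sigma'$ on $\hat x^{z'}$ as well.

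The states at the ends of the segments are thus independent of $z'$, and only segments in $J_j$ probe $P_j$. This is condition 3. □

THEOREM 4.5. *There is an absolute constant $C$ with the following property. Let $2\le n_1\le S\le2^{n_1/160}$ and $n_2\ge2^{S^C}$. Every deterministic algorithm with $S$ words of workspace that computes the maximum flow value of the complete bipartite network, for all capacities in $\{0,\dots,n\}$, makes $\Omega(n_1m/\log S)$ probes in the worst case. The same holds for computing the parity of this value.*

*Proof.* If $r\mu/8$ probes suffice, Lemma 4.4 gives a fan of order $r$. Its members are proper instances on which the program ends in the same state. Their paths end at the strings $\pi z$ for all $z\in\{0,1\}^b$, so both last bits occur. This is a contradiction. The number of probes therefore exceeds $r\mu/8\ge n_1m/(1536\,b)$, and $b\le10\log S$. □

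Fixing $n_1$ and letting $n_2$ grow gives the following consequence for bounds of the form obtained in [1].

COROLLARY 4.6. *Suppose that a deterministic algorithm computes the maximum flow value of every bipartite network in time $a(n_1)\,m+g(n_1)$, using $S(n_1)\ge n_1$ words of workspace, where $a\ge1$ and $g$ is arbitrary. Then $a(n_1)\log S(n_1)=\Omega(n_1)$. In particular, polynomial workspace forces $a(n_1)=\Omega(n_1/\log n_1)$, and bounded $a$ forces $S(n_1)=2^{\Omega(n_1)}$.*

Remark: In the hard networks, few vertices of $V_2$ can carry flow, and the algorithm must search for them again and again. Zero capacities are not essential. Replacing each capacity $u$ by $(m+1)u+1$ makes all capacities positive and at most $n^3$, and the original flow value is recovered by integer division.

## 5. A Nearly Matching Deterministic Algorithm

A submodular function on $k$ elements can be minimized with $O(k\log k)$ subgradient evaluations. This is due to Jiang [19]; see also Ene and Nguyen [14]. We claim no novelty for the iteration bound below. We include a short center-of-gravity proof in order to account for the workspace. Cuts are identified with their indicator vectors.

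> **algorithm** *centroid*
> $\mathcal C\leftarrow$ all cuts; $best\leftarrow\infty$;
> **while** $\mathcal C\ne\emptyset$ **do**
> &emsp; let $x$ be the centroid of the convex hull of $\mathcal C$, within its affine hull;
> &emsp; order $V_1-\{t\}$ by decreasing coordinate of $x$;
> &emsp; compute the greedy bound $y$ of this ordering in one pass;
> &emsp; replace $best$ by the least value of $y$ on a prefix, if that is smaller;
> &emsp; delete from $\mathcal C$ every $X$ with $y(X)\ge best$;
> **return** $best$

FIG. 5.1. *Algorithm* centroid

THEOREM 5.1. *For some function $g$, algorithm* centroid *computes the maximum flow value in $O(n_1\log n_1)$ passes and $O(n_1m\log n_1)+g(n_1)$ time, using $O(n_1)$ words and $g(n_1)$ further bits.*

*Proof.* After the first iteration, $best$ is a value of $F$. A deleted cut satisfies $F(X)\ge y(X)\ge best$. So the output is correct.

Suppose that the hull of $\mathcal C$ has dimension $j$. Let $\Phi$ be $j!$ times its volume, measured so that the integer lattice of its affine hull has determinant one. Then $\Phi$ is a positive integer, initially $(n_1-1)!$.

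The point $x$ is a convex combination of prefixes, so $y(x)\ge best$ after the update. Every surviving cut therefore satisfies $y(X)<y(x)$. If the dimension stays the same, Grünbaum's theorem [16] shows that $\Phi$ is multiplied by at most $1-1/e$. If the dimension drops, $\Phi$ does not increase. To see this, restore the dimension by adding deleted cuts one at a time, each outside the current affine hull. Each addition forms a lattice pyramid and multiplies $\Phi$ by a positive integer, and the result lies in the previous hull. Thus there are $O(n_1\log n_1)$ iterations.

The function $y_w$ can be added to $y$ by one scan of the edges of $w$ in sorted order. To sort them, collect vertices of $V_2$ until they have between $n_1$ and $3n_1$ edges or the pass ends, and bucket sort the batch. A pass then takes $O(m+n_1)$ time and $O(n_1)$ words. The remaining time, and the bits needed for $\mathcal C$ and $x$, are bounded in terms of $n_1$ alone. □

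For large $n_2$, the $g(n_1)$ bits fit in one word. With polynomial workspace, the best deterministic coefficient of $m$ thus lies between $\Omega(n_1/\log n_1)$ and $O(n_1\log n_1)$.

## 6. Sequential Access

Theorem 4.5 concerns deterministic algorithms and very large $n_2$. For sequential access we can remove both restrictions and determine the number of passes up to a constant factor.

**6.1. The Lower Bound.** As in [3], we reduce from a form of pointer chasing. Two players hold functions $\phi_A$ and $\phi_B$ from $\{0,\dots,N-1\}$ to itself. Let $\phi_i$ be $\phi_A$ for odd $i$ and $\phi_B$ for even $i$. Let $z_0=0$ and $z_i=\phi_i(z_{i-1})$. We use the following bound of Yehudayoff, which improves one of Nisan and Wigderson [21].

LEMMA 6.1. [24] *A randomized protocol with fewer than $L-1$ messages that computes $z_L\bmod2$ with probability at least $2/3$ communicates at least $\Omega(N/L)-L\log N$ bits.*

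THEOREM 6.2. *Let $2\le n_1\le S\le2^{n_1/160}$. A randomized algorithm with $S$ words that computes the maximum flow value with probability at least $2/3$ needs $\Omega(n_1/\log S)$ passes, even if $n_2=S^{O(1)}$ and $U=2^{O(n_1)}$.*

*Proof.* We may assume that $n_1$ is large. In this proof, let $N=2^b$ be the least power of two that is at least $S^6$, and set

$$L=\lfloor(n_1-2)/(2b)\rfloor,\qquad K=8(b+1)N,\qquad\epsilon_i=K^{L+1-i}.$$

The side $V_1$ contains $t$, a vertex $p$, and $L$ levels of $2b$ vertices. Each level has one vertex for each binary digit position and each value of that digit. Let $B_i(z)$ be the $b$ vertices of level $i$ that spell $z$, and let $B_0(z)=\emptyset$.

Set $u(s,p)=K^{L+1}$. Give each vertex of level $i$ a link to $t$ of capacity $\epsilon_i$. For each $i$ and $z$, taking only $z=z_0$ when $i=1$, add a vertex $w_{i,z}$ to $V_2$. It has an edge from $p$ and edges to all of $B_{i-1}(z)\cup B_i(\phi_i(z))$, each of capacity $(b+1)\epsilon_i$. Finally, add one to the capacity of the link from the vertex of level $L$ that represents last digit $1$.

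A minimizer $X$ of $F$ contains $p$, since $F(\{p\})<K^{L+1}$. Hence $w_{i,z}$ contributes zero if all its outgoing edges enter $X$, and $(b+1)\epsilon_i$ otherwise.

Suppose that $i=1$ or that $X$ meets level $i-1$ in $B_{i-1}(z_{i-1})$. Let $Y$ be the part of $X$ in level $i$. The terms of $F$ that depend on $Y$ sum to $\epsilon_i|Y|$ if $B_i(z_i)\subseteq Y$, and to $\epsilon_i(|Y|+b+1)$ otherwise, plus an amount between $0$ and $\epsilon_i/8+1$. This amount comes from the vertices $w_{i+1,z}$ and the added unit. It follows that $Y=B_i(z_i)$. By induction, the flow value has the parity of $z_L$.

Present the vertices $w_{i,z}$ with odd $i$ before those with even $i$. The players can simulate a pass with two messages, each of $O(Sn_1)$ bits. An algorithm with fewer than $(L-1)/2$ passes would give a protocol with $O(S^3)$ bits in all. Since $N/L\ge S^5$, this contradicts Lemma 6.1. □

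**6.2. The Upper Bound.** We shall reduce a set of candidate cuts by a power of $S$ in every two passes. The sampling analysis follows Clarkson [12]. Subtracting an affine bound from each summand is standard (see [5]), as is sampling summands by importance [22].

Let $k=n_1+1$. We may assume that $F$ takes distinct values on distinct cuts. To arrange this, multiply $F$ by $2^{n_1}$ and add to $F_s(X)$ the integer whose binary digits are the indicator vector of $X$.

A cut $X$ *separates* the ordered pair $(v,v')$ if $v\in X\cup\{s\}$ and $v'\in V_1-X$. There are at most $k^2$ such pairs. The *closure* $\mathcal L$ of cuts $X_1,\dots,X_h$ consists of the cuts that separate only pairs separated by some $X_i$. It is closed under union and intersection. Each $X\in\mathcal L$ can be written as

$$X=\bigcup_{v\in X\cup\{s\}}\ \bigcap_{v'\in V_1-X}X_{i(v,v')},$$

where $X_{i(v,v')}$ separates $(v,v')$. A nonnegative submodular function $f$ on $\mathcal L$ is subadditive under both union and intersection. Consequently,

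$$f(X)\le k^2\max_if(X_i)\quad\text{for all }X\in\mathcal L. \tag{6.1}$$

LEMMA 6.3. *Let $\mathcal L$ be the closure of $X_1,\dots,X_h$, where $1\le h\le k^2$, and let $\Delta=\max_iF(X_i)-\min_{\mathcal L}F$. In one pass and $k^{O(1)}$ words, we can compute a number $\eta\le\Delta/4$ and a description of a function $\hat F$ such that, with probability at least $1-2^{-10k}$, $|\hat F-F|\le\eta$ throughout $\mathcal L$.*

*Proof.* By (6.1), applied to $F-\min_{\mathcal L}F$, any two values of $F$ on $\mathcal L$ differ by at most $k^2\Delta$.

Take a maximal chain $Y_0\subset Y_1\subset\cdots$ in $\mathcal L$, and let $y$ be the greedy bound of an ordering in which each $Y_i$ is a prefix. Every $X\in\mathcal L$ lies between the two ends of the chain. By maximality, $Y_{i-1}\cup(X\cap Y_i)$ is $Y_{i-1}$ or $Y_i$. Hence $X$ is the union of $Y_0$ and some of the sets $Y_i-Y_{i-1}$. It follows that $F(X)-y(X)$ is a sum of at most $k$ differences of values of $F$ on $\mathcal L$, and so is at most $k^3\Delta$.

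Let $f_w=F_w-y_w\ge0$, $\gamma_w=\sum_if_w(X_i)$, and $\gamma=\sum_w\gamma_w$. Then $\gamma\le k^5\Delta$. Set $\eta=\gamma/(4k^5)$. By (6.1), $f_w\le k^2\gamma_w$ on $\mathcal L$. If $\gamma=0$, take $\hat F=y$.

Otherwise, draw $w$ with probability $\gamma_w/\gamma$. For $X\in\mathcal L$, the quantity $\gamma f_w(X)/\gamma_w$ lies in $[0,4k^7\eta]$ and has mean $F(X)-y(X)$. Let $\hat F$ be $y$ plus the average of $O(k^{15})$ independent such quantities. Hoeffding's inequality and a union bound over the cuts give the required accuracy. A single pass computes $y$ and $\gamma$ and draws the vertices, with their edges, by weighted reservoir sampling. □

THEOREM 6.4. *There is an absolute constant $C$ such that, for $S\ge n_1^C$, a randomized algorithm with $S$ words computes the maximum flow value with probability at least $2/3$ in $O(1+n_1/\log S)$ passes. Its computation between passes may take time exponential in $n_1$.*

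*Proof.* Let $\lambda=\lfloor\sqrt S\rfloor\ge k^4$. Initially every cut is a candidate. If at most $\lambda$ candidates remain, evaluate them all in one pass and stop. Otherwise perform the following round.

Sample $\lambda$ candidates uniformly without replacement, and evaluate them in one pass. Call a candidate *exceptional* if it is not in the closure of the sampled cuts of smaller value. Each exceptional sampled cut separates a pair that no sampled cut of smaller value separates. So there are at most $k^2$ of them. List them as $X_1,X_2,\dots$ in increasing order of value.

In a second pass, apply Lemma 6.3 to the closure $\mathcal L_h$ of $X_1,\dots,X_h$, for every $h$. Discard a candidate $X$ if, for some $h$,

$$X\in\mathcal L_h\quad\text{and}\quad\hat F_h(X)>\min_{\mathcal L_h}\hat F_h+2\eta_h .$$

Suppose that all the estimates are accurate. Then the minimizer of $F$ is not discarded. On the other hand, a candidate $X$ that is not exceptional lies in some $\mathcal L_h$ with $F(X)>F(X_h)$. It satisfies $F(X)-\min_{\mathcal L_h}F>4\eta_h$, and so it is discarded.

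In any set of $\lambda+1$ cuts, at most $k^2$ lie outside the closure of those of smaller value. By symmetry, a random unsampled candidate is exceptional with probability at most $k^2/(\lambda+1)$. The expected fraction of candidates that are exceptional is therefore at most $k^2/\lambda\le\lambda^{-1/2}$.

Allow $\lceil2(k+3)/\log\lambda\rceil$ rounds. The probability that all estimates are accurate and the algorithm has not stopped is at most $1/8$. There are $O(k^3)$ applications of Lemma 6.3, and the probability that any of them fails is less than $1/8$.

The candidates are never stored. We keep the tests from all rounds, and we count and sample the candidates by enumerating the cuts. The workspace is $O(k\lambda)+k^{O(1)}$ words, which is at most $S$ if $C$ is large enough. □

## 7. Summary and Conclusions

We have shown that the term $n_1m$ in the bounds of [1] is the right one, up to logarithmic factors in $n_1$, for deterministic algorithms whose workspace is a polynomial in $n_1$ words. On sufficiently unbalanced networks, random access gives such algorithms almost no advantage over repeated scanning. For randomized algorithms that only scan, the number of passes is $\Theta(n_1/\log S)$ throughout the range $n_1^C\le S\le2^{n_1/160}$. Since $V_1$ is a vertex cover, the lower bounds also apply to the networks with small vertex covers considered at the end of [1].

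Three questions remain open. First, Theorem 4.5 requires $n_2$ to be exponential in a power of $S$, and we do not know whether it holds when $n_2$ is polynomial in $S$. Second, we have no corresponding lower bound for algorithms that use both randomness and random access. Third, Theorem 6.4 attains $O(n_1m/\log S)$ probes only with randomness, so a factor of $\log^2n_1$ still separates the deterministic bounds for polynomial workspace.

## REFERENCES

[1] R. K. Ahuja, J. B. Orlin, C. Stein, and R. E. Tarjan, *Improved algorithms for bipartite network flow*, SIAM J. Comput., 23 (1994).

[2] M. Ajtai, *Determinism versus nondeterminism for linear time RAMs with memory restrictions*, J. Comput. System Sci., 65 (2002).

[3] S. Assadi, Y. Chen, and S. Khanna, *Polynomial pass lower bounds for graph streaming algorithms*, in Proc. STOC, 2019.

[4] S. Assadi, P. Ghosh, B. Loff, P. Mittal, and S. Mukhopadhyay, *Polynomial pass semi-streaming lower bounds for k-cores and degeneracy*, in Proc. CCC, 2024.

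[5] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu, *Decomposable submodular function minimization via maximum flow*, in Proc. ICML, 2021.

[6] P. Beame, T. S. Jayram, and M. Saks, *Time-space tradeoffs for branching programs*, J. Comput. System Sci., 63 (2001).

[7] P. Beame, M. Saks, X. Sun, and E. Vee, *Time-space trade-off lower bounds for randomized computation of decision problems*, J. ACM, 50 (2003).

[8] A. Borodin, A. Razborov, and R. Smolensky, *On lower bounds for read-k-times branching programs*, Comput. Complexity, 3 (1993).

[9] J. van den Brand, Z. Song, and A. Weng, *Computing flows in subquadratic space*, arXiv:2605.09547, 2026.

[10] D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford, *Improved lower bounds for submodular function minimization*, in Proc. FOCS, 2022.

[11] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, *Maximum flow and minimum-cost flow in almost-linear time*, in Proc. FOCS, 2022.

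[12] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, 42 (1995).

[13] J. Edmonds, *Submodular functions, matroids, and certain polyhedra*, in Combinatorial Structures and Their Applications, Gordon and Breach, 1970.

[14] A. Ene and H. L. Nguyen, *A faster strongly polynomial time algorithm for submodular function minimization*, arXiv:2610.25403, 2026.

[15] L. M. Goldschlager, R. A. Shaw, and J. Staples, *The maximum flow problem is log space complete for P*, Theoret. Comput. Sci., 21 (1982).

[16] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., 10 (1960).

[17] S. Guha and A. McGregor, *Tight lower bounds for multi-pass stream computation via pass elimination*, in Proc. ICALP, 2008.

[18] D. Gusfield, C. Martel, and D. Fernández-Baca, *Fast algorithms for bipartite network flow*, SIAM J. Comput., 16 (1987).

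[19] H. Jiang, *Minimizing convex functions with rational minimizers*, J. ACM, 70 (2023).

[20] R. Krauthgamer and I. Rika, *Mimicking networks and succinct representations of terminal cuts*, in Proc. SODA, 2013.

[21] N. Nisan and A. Wigderson, *Rounds in communication complexity revisited*, SIAM J. Comput., 22 (1993).

[22] A. Rafiey and Y. Yoshida, *Sparsification of decomposable submodular functions*, in Proc. AAAI, 2022.

[23] A. Wice, *Maximum flow and minimum-cost flow in near-linear time*, arXiv:2612.21496, 2026.

[24] A. Yehudayoff, *Pointer chasing via triangular discrimination*, Combin. Probab. Comput., 29 (2020).
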